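# Quantum spectral proper orthogonal decomposition with a near-optimal number of queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The qSPOD algorithm of Erle, Halpenny, Mengaldo, and Luongo finds the modes of energy at least $\tau$ in a spectral proper orthogonal decomposition (SPOD), with energies accurate to $\epsilon\le\tau$. It makes $\tilde O(1/(\epsilon\tau))$ queries to a unitary preparing the normalized data and to its inverse. Under the same access we give an algorithm, pSPOD, that makes $\tilde O(\sqrt{R_\tau}/\epsilon)$ queries, where $R_\tau\le1/\tau$ is the largest effective rank at a single frequency. The cost is $\tilde O(1/(\epsilon\sqrt\tau))$ on every input, and $\tilde O(1/\epsilon)$ when every frequency has bounded effective rank. The algorithm also resolves multiplicities and certifies its output states, with no gap assumption. Its main ingredient is a way to run phase estimation on many modes at once with only a square-root overhead in queries. For $\tau\le1/8$, effective rank at least two, and sufficiently large data dimensions, the query bound is optimal up to logarithmic factors.

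## 1 Motivation

SPOD ranks the coherent structures of a stationary flow by energy, one frequency at a time [1, 2]. Its input is an array $Q\in\mathbb R^{M\times L\times N_f}$ recording $M$ variables over $L$ blocks of $N_f$ time steps. A unitary DFT in time produces a matrix $\hat Q_k\in\mathbb C^{M\times L}$ for each frequency $k$. The *modes* are the non-zero eigenpairs $(\lambda_{k,r},\psi_{k,r})$ of the matrices $C_k=\hat Q_k\hat Q_k^\dagger$, and $\lambda_{k,r}$ is the *energy* of the mode.

Erle, Halpenny, Mengaldo, and Luongo [3] observed that a unitary preparing $Q$ gives purified access to $\bigoplus_kC_k$, so that quantum PCA [4, 5] treats all frequencies together. Their qSPOD draws $\tilde O(1/\tau)$ modes independently and spends $\tilde O(1/\epsilon)$ queries on each, for a total of

$$\tilde O\Big(\frac1{\epsilon\tau}\Big).\tag{1}$$

Its guarantee concerns the energies. Eigenvector fidelity and multiplicities are deferred to later work.

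We know of no earlier dimension-independent bound below (1) for this task.

- Amplitude amplification [6] finds *one* dominant mode with $\tilde O(1/(\epsilon\sqrt\tau))$ queries, but saves nothing when $\Theta(1/\tau)$ modes must be listed.
- All eigenvalues can be estimated with $\tilde O(1/\epsilon)$ queries if the eigenbasis is known [7]. For an unknown basis, operator-norm tomography multiplies this cost by the dimension [8].
- Spectrum estimation from copies reaches entrywise error $\epsilon$ with $\tilde O(1/\epsilon^2)$ copies [9].
- Recent query algorithms treat one dominant eigenstate given a square root of the density matrix [10], or one scalar function of the spectrum [11].

Two questions remain. First, must the cost $1/\epsilon$ be paid separately for every mode? All the estimates consult the same oracle, so one query might serve many of them. Second, how many queries are necessary? Sample-to-query lifting [12] gives the square root of a copy lower bound, so by [9] it cannot go beyond about $1/\epsilon$ for eigenvalue estimation.

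We answer both questions in terms of the effective rank

$$R_\tau:=\max\Big\{1,\ \max_k\sum_r\min\{1,\lambda_{k,r}/\tau\}\Big\}\le\min\{M,L,1/\tau\},$$

where the energies are normalized to sum to one. Section 2.1 shows how to evolve many registers under the $C_k$ at a square-root cost. Section 2.2 turns this into our main result, an algorithm with $\tilde O(\sqrt{R_\tau}/\epsilon)$ queries. Section 2.3 shows that this is optimal up to logarithms when $M$ and $L$ are large, and Section 3 compares the algorithms.

## 2 Results

We normalize $\|Q\|_F=1$, so that $\sum_{k,r}\lambda_{k,r}=1$, and we fix orthonormal eigenvectors of each $C_k$. We solve the following strengthening of Problem 1 of [3].

**Problem 1 (SPOD with multiplicities).** *Given $0<\epsilon\le\tau<1$, output a list $(\hat\lambda_j,k_j)_{j\le K}$ and $K$ quantum registers. Call $(r_1,\dots,r_K)$ a matching if the modes $(k_j,r_j)$ are distinct, include every mode of energy at least $\tau$, and satisfy*

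$$|\hat\lambda_j-\lambda_{k_j,r_j}|\le\epsilon,\qquad\lambda_{k_j,r_j}\ge\tau-\epsilon .$$

*The output is valid if a matching exists and the registers are supported on the span of the states $\bigotimes_j|\psi_{k_j,r_j}\rangle$ over all matchings. An algorithm has error $\eta$ if its output is within trace distance $\eta$ of a mixture of valid outputs.*

A valid output contains every dominant mode exactly once. If the energy of a dominant mode is more than $2\epsilon$ from all others at its frequency, every matching assigns that mode to the same register, which therefore holds exactly $|\psi_{k,r}\rangle$. Modes with closer energies may share their registers in a superposition of assignments.

**Assumption 1 (Access).** *We can query a unitary $U_Q$ with $U_Q|0\rangle=|Q\rangle=\sum_{m,l,t}Q_{mlt}|m\rangle|l\rangle|t\rangle$, and its inverse.*

This is the access model of [3]. We do not use its energy-concentration assumption.

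Besides sums and products of block-encodings, we need three tools from [13] (Theorem 26, Theorem 41, and Corollary 62). Suppose $B$ is block-encoded with constant normalization.

- **(T1)** With $O(\zeta^{-1}\log(1/\eta))$ uses, one can map each right singular vector of $B$ with singular value at least $\zeta$ to the corresponding left singular vector, up to error $\eta$.
- **(T2)** If all singular values are at least $\zeta$, then $O(\zeta^{-1}\log(1/(\zeta\eta)))$ uses block-encode $B^{-1}$ with normalization $O(1/\zeta)$ and error $\eta$.
- **(T3)** If $B$ is Hermitian, then $O(t+\log(1/\eta))$ uses block-encode $e^{itB}$ with normalization one and error $\eta$. The encoding of $B$ may itself have error $\eta/(2t)$.

### 2.1 Parallel evolution

Fix an integer $n$. We first pad the data with $2n$ dummy modes, each with its own dummy frequency. Inside a register $\mathsf E$, prepare $|Q\rangle$, apply the QFT in time, and add a flag qubit $|+\rangle$. If the flag is $0$, move the spatial and frequency parts into fresh registers called $0$ and $\mathsf K$. If it is $1$, put $\mathsf K$ into a uniform superposition of the dummy frequencies.

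By a Schmidt decomposition at each frequency, this single query prepares

$$|\Xi\rangle=\sum_\alpha\sqrt{\mu_\alpha}\,|\psi_\alpha\rangle_0|k(\alpha)\rangle_{\mathsf K}|\chi_\alpha\rangle_{\mathsf E}.$$

Here $\alpha$ runs over all modes, $k(\alpha)$ is the frequency of $\alpha$, and the vectors $|k(\alpha)\rangle|\chi_\alpha\rangle$ are orthonormal. A genuine mode has weight $\mu_\alpha=\lambda_\alpha/2$, and a dummy mode has weight $1/(4n)$. A controlled reflection about $|\Xi\rangle$ costs two queries. Put

$$D_k=\sum_{\alpha:\,k(\alpha)=k}\mu_\alpha|\psi_\alpha\rangle\langle\psi_\alpha|,$$

which equals $C_k/2$ at a genuine frequency.

Now take spatial registers $1,\dots,n$ with classical frequency labels $k_1,\dots,k_n$. We want to evolve them under

$$H_x=\sum_{j=1}^nx_jD_{k_j}^{(j)},\qquad x\in[0,1]^n,$$

where the superscript names the register. We write $H$ for the case $x=(1,\dots,1)$.

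We will express $H_x$ as the mean in $|\Xi\rangle$ of a sum of swaps $J$. If at most $u$ registers share a label, $J$ has norm up to $u$, but its second moment is only $O(u)$ on the relevant states. The next identity lets us pay for the square root of the second moment. Write $\operatorname{Cay}(X)=(I-iX)(I+iX)^{-1}$.

**Lemma 1.** *Let $P$ be an orthogonal projector, $J$ a Hermitian operator, and $\kappa\ge1$. Put*

$$\mathcal R=2P-I,\quad\Theta=P+\kappa^{-1}(I-P),\quad W=\mathcal R\operatorname{Cay}(J/\kappa),\quad\beta=\frac{\kappa-1}{\kappa+1}.$$

*Then*

$$\operatorname{Cay}(\Theta J\Theta)=\mathcal R(W-\beta)(I-\beta W)^{-1}=\mathcal R\Big(-\beta+(1-\beta^2)\sum_{q\ge1}\beta^{q-1}W^q\Big).\tag{2}$$

*Proof.* We have $I-\beta\mathcal R=(1-\beta)\Theta^{-1}$ and $I+\beta\mathcal R=(1-\beta)\kappa\Theta$. For the invertible operator $Y=(I+iJ/\kappa)\Theta$ this gives

$$(I-\beta W)Y=(I-\beta\mathcal R)\Theta+\tfrac i\kappa(I+\beta\mathcal R)J\Theta=(1-\beta)(I+i\Theta J\Theta),$$

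$$\mathcal R(W-\beta)Y=(I-\beta\mathcal R)\Theta-\tfrac i\kappa(I+\beta\mathcal R)J\Theta=(1-\beta)(I-i\Theta J\Theta).$$

Multiply the second line on the right by the inverse of the first, and expand the geometric series. ∎

The unitary $W$ is an operator-valued form of the one used by Kothari and O'Donnell for mean estimation [14]. Cayley transforms are also used in [15] to lower the normalization of block-encodings, and a similar change of variables underlies the accelerated scheme of Eyre and Milton [16].

**Lemma 2 (Parallel evolution).** *Suppose no label occurs more than $u$ times, and let $\mathcal G$ be the span of the eigenvectors of $H$ with eigenvalue at most $1$. For $t\ge2$, one can apply $e^{itH_x}$ to states in $\mathcal G$ with error $\eta$ using*

$$O\big(\sqrt u\,(t+\log(1/\eta))\log^2(t/\eta)\big)$$

*queries. The vector $x$ may be held in superposition in a control register.*

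*Proof.* Adjoin one copy of $|\Xi\rangle$ and set

$$P=|\Xi\rangle\langle\Xi|\otimes I,\qquad J=\sum_jx_j\,|k_j\rangle\langle k_j|_{\mathsf K}\otimes\mathrm{SWAP}_{0j}.$$

The operator $J$ does not depend on the oracle. It is block diagonal in $\mathsf K$, so $\|J\|\le u$. All operators below are block diagonal in $x$, so it suffices to bound their norms for fixed $x$.

*Mean and second moment.* The identity $\operatorname{tr}_0(D^{(0)}\mathrm{SWAP}_{0j})=D^{(j)}$ gives $\langle\Xi|J|\Xi\rangle=H_x$. For $j\ne j'$ we have $\mathrm{SWAP}_{0j}\mathrm{SWAP}_{0j'}=\mathrm{SWAP}_{jj'}\mathrm{SWAP}_{0j}$. Hence

$$\langle\Xi|J^2|\Xi\rangle=\sum_jx_j^2\operatorname{tr}D_{k_j}+\sum_{\substack{j<j'\\k_j=k_{j'}}}x_jx_{j'}\,\mathrm{SWAP}_{jj'}\big(D_{k_j}^{(j)}+D_{k_j}^{(j')}\big)\preceq u+(u-1)H.\tag{3}$$

The inequality holds because $\sum_k\operatorname{tr}D_k=1$ and each swap commutes with the positive operator that it multiplies.

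*An invariant subspace.* Let $D_k^{\mathsf E}=\sum_{\alpha:\,k(\alpha)=k}\mu_\alpha|\chi_\alpha\rangle\langle\chi_\alpha|$, and define

$$Z=H+\sum_k|k\rangle\langle k|_{\mathsf K}\otimes\big(D_k^{(0)}-D_k^{\mathsf E}\big).$$

The second term annihilates $|\Xi\rangle$. Thus $Z$ commutes with $P$ and equals $H$ on the range of $P$. On the block $\mathsf K=k_j$, the operator $Z$ is symmetric in registers $0$ and $j$, so it also commutes with $J$.

The spectral subspace $\mathcal W=\{Z\le1\}$ is therefore invariant under $P$ and $J$, and $P\mathcal W=|\Xi\rangle\otimes\mathcal G$. Our circuit acts on these registers only through controlled $\mathcal R$ and controlled $\operatorname{Cay}(J/\kappa)^{\pm1}$, so we may restrict all operators to $\mathcal W$.

Take $\kappa=\sqrt u$ and $A=\Theta J\Theta$. On $\mathcal W$, the two diagonal blocks of $A$ with respect to $P$ have norm at most $1$. By (3), the off-diagonal blocks have norm at most $\sqrt{2u}/\kappa=\sqrt2$. Hence $\|A\|\le3$ on $\mathcal W$.

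*The circuit.* The coefficients in (2) have absolute sum at most $3$, and those beyond $q_0$ sum to at most $2\beta^{q_0}$. Truncating at $q_0=O(\kappa\log(1/\eta'))$ block-encodes

$$(I+iA)^{-1}=\tfrac12\big(I+\operatorname{Cay}(A)\big)$$

with constant normalization and error $\eta'$, using $O(q_0)$ queries. The singular values of this operator on $\mathcal W$ are at least $1/\sqrt{10}$. By (T2), $O(\kappa\log^2(1/\eta'))$ queries therefore block-encode $I+iA$ with constant normalization and error $O(\eta')$.

Subtracting $I$ and multiplying on both sides by $P=(I+\mathcal R)/2$ gives such an encoding of $PAP=|\Xi\rangle\langle\Xi|\otimes H_x$. Now apply (T3), with $\eta'$ a small multiple of $\eta^2/t$. ∎

### 2.2 Parallel quantum SPOD

Lemma 2 requires the weights of the modes in the registers to sum to at most one. This holds automatically if no mode occurs twice, which is also what we need to count multiplicities. We enforce it by antisymmetry. Bene Watts et al. [17] grow antisymmetric states from copies of a mixed state, one register at a time. We use an amplified version of that step, with one antisymmetric state per frequency.

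For a set $S$ of modes, let $\mu(S)$ be its total weight and $n_k$ its number of modes of frequency $k$. The state $|S\rangle$ has $n_k$ registers labeled $k$, which hold the normalized antisymmetrized product of those modes. The algorithm knows the labels but not $S$.

**Lemma 3 (Sampling without replacement).** *Let $|S|<n$ and $u=1+\max_kn_k$. With $O(\sqrt u\log(1/\eta))$ queries and error $\eta$, one can turn $|S\rangle$ into the mixture of the states $|S\cup\{\alpha\}\rangle$, $\alpha\notin S$, with probabilities $\mu_\alpha/(1-\mu(S))$, and learn the label $k(\alpha)$.*

*Proof.* Let $\mathsf A_k$ project onto the antisymmetric subspace of register $0$ and the registers labeled $k$. One query block-encodes the contraction

$$B:\ \phi\mapsto\sum_k\sqrt{\frac{n_k+1}u}\,\big(|k\rangle\langle k|\otimes\mathsf A_k\big)\big(|\Xi\rangle\otimes\phi\big).$$

On states already antisymmetric in the registers labeled $k$, we have $(n_k+1)\mathsf A_k=I-\sum_{j:k_j=k}\mathrm{SWAP}_{0j}$. It follows that

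$$B^\dagger B|S\rangle=\frac{1-\mu(S)}u|S\rangle,\qquad B|S\rangle=\frac1{\sqrt u}\sum_{\alpha\notin S}\pm\sqrt{\mu_\alpha}\,|S\cup\{\alpha\}\rangle|k(\alpha)\rangle|\chi_\alpha\rangle .$$

At least $n$ dummy modes lie outside $S$, so $1-\mu(S)\ge1/4$. Thus $|S\rangle$ is a right singular vector with singular value at least $1/(2\sqrt u)$. Apply (T1), measure $\mathsf K$, and discard $\mathsf E$. Orthonormality of the vectors $|k(\alpha)\rangle|\chi_\alpha\rangle$ gives the stated mixture. ∎

The algorithm pSPOD sets $n=\lceil\frac2\tau\ln\frac1{\tau\eta}\rceil$ and has three stages.

1. **Collect.** Starting from $S=\emptyset$, apply Lemma 3 $n$ times, each time with error $\eta/n$.
2. **Estimate.** Let $T$ be the least power of two above $8\pi/\epsilon$, and let $\ell=\Theta(\log(n/\eta))$. Give each register $j$ its own $\ell$ clocks, each in a uniform superposition of times $t_{j,b}\in\{0,\dots,T-1\}$. Apply Lemma 2 *once*, with $t=\ell T$ and $x_j=\sum_bt_{j,b}/(\ell T)$. Apply the inverse QFT to every clock and measure it. Let $\hat\lambda_j$ be twice the median of the phases in $(-\pi,\pi]$ read from the clocks of register $j$.
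3. **Select.** Output the registers that have a genuine label and $\hat\lambda_j\ge\tau-\epsilon/2$, together with their pairs $(\hat\lambda_j,k_j)$.

**Result 1 (pSPOD).** *Under Assumption 1, for $0<\eta\le1/4$, pSPOD solves Problem 1 with error $\eta$. With probability at least $1-\eta$ it makes*

$$O\Big(\frac{\sqrt{R_\tau}}\epsilon\,\log^{7/2}\frac1{\epsilon\eta}\Big)$$

*queries to $U_Q$ and $U_Q^\dagger$. It does not need to know $R_\tau$, and it uses $\epsilon^{-1}\operatorname{poly}\big(1/\tau,\log\frac{MLN_f}{\epsilon\eta}\big)$ further gates.*

*Proof.* Replacing Lemmas 2 and 3 by their exact versions changes the output, and the distribution of the labels, by $O(\eta)$. We analyze the exact process and rescale $\eta$ by a constant at the end.

*Every dominant mode is collected.* An uncollected mode of energy at least $\tau$ is drawn in each round with probability at least $\tau/2$. There are at most $1/\tau$ such modes. The probability of missing any of them is at most $e^{-n\tau/2}/\tau\le\eta$.

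*The output is valid.* The final state $|S\rangle$ is a superposition of the orthonormal products $\bigotimes_j|\psi_{\alpha_j}\rangle$, where $j\mapsto\alpha_j$ ranges over the label-preserving bijections onto $S$. Each product is an eigenvector of $H$ with eigenvalue $\mu(S)\le1$, so Lemma 2 applies.

On such a product, Stage 2 multiplies the clock state by $\prod_{j,b}e^{it_{j,b}\mu_{\alpha_j}}$. It therefore performs independent phase estimations. Each is accurate to $2\pi/T\le\epsilon/4$ with probability at least $8/\pi^2$ [6]. By Hoeffding's inequality and a union bound, $|\hat\lambda_j-2\mu_{\alpha_j}|\le\epsilon/2$ holds for all $j$, except with probability $\eta^2$.

Since the products are orthonormal, deleting all terms that violate this condition changes the joint state of registers and clocks by $O(\eta)$. If $S$ contains every dominant mode, each remaining bijection restricts to a matching on the selected registers. After the other registers are discarded, the state is supported on the span required by Problem 1.

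*Few registers share a label.* A genuine frequency $k$ has at most $R_\tau$ modes of energy at least $\tau$. Its other modes have total energy $e_k\le\tau R_\tau$, and $\sum_ke_k\le1$. Whatever happened in earlier rounds, one of these lighter modes is drawn with probability at most $2e_k$. The probability that some frequency receives more than $v$ of them is therefore at most

$$\sum_k\binom n{v+1}(2e_k)^{v+1}\le2n\,\frac{(2n\tau R_\tau)^v}{v!}.$$

This is at most $\eta$ for $v=\lceil12n\tau R_\tau+\log_2(2n/\eta)\rceil$. Each dummy label occurs at most once. So, except with probability $\eta$, we have $u=O(R_\tau\log\frac1{\tau\eta})$ throughout. The algorithm reads $u$ from its labels.

*Cost.* Stage 1 makes $O(n\sqrt u\log(n/\eta))$ queries, and Stage 2 makes $O(\sqrt u\,\ell T\log^2(\ell T/\eta))$. Since $\epsilon\le\tau$, both are within the stated bound.

For the gate count, $\mathsf A_k$ is an average of signed permutations, and $J$ has an efficient block-encoding with normalization $O(n)$. Applying (T2) and then (T1) implements the unitary $\operatorname{Cay}(J/\kappa)=2(I+iJ/\kappa)^{-1}-I$. Each of these operations takes a number of gates polynomial in $n$ and $\log\frac{MLN_f}{\epsilon\eta}$ at the required precision. ∎

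The proof never uses that $Q$ is real. With $N_f=1$ and $\tau=\epsilon$ it applies to any density matrix $\sigma$ with purified access. Padding the output list with zeros gives the whole sorted spectrum of $\sigma$, to entrywise error $\epsilon$, from $\tilde O(\min\{\sqrt{\operatorname{rank}\sigma}/\epsilon,\ \epsilon^{-3/2}\})$ queries.

### 2.3 Optimality

For the second question we construct two random spectra that are far apart, and show that real data sets with these spectra are hard to distinguish. The use of sandwiched random projectors, with moments matched through Jucys–Murphy elements, is due to Fanizza, O'Donnell, and Wadhwa [18], who prove lower bounds on copies. To handle queries we combine it with the adversary method [19, 20] and with a Fock-space description of the input, in the spirit of compressed oracles [21].

Let $d$ exceed a large absolute constant, let $a$ be an integer with $a+1\ge10d$, and put $\delta=1/(a\sqrt d)$. Implied constants are absolute.

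**The two spectra.** Let $X$ be the top-left $d\times d$ corner of a Haar-random projector of corank one in $\mathbb C^{a+1}$. Let $X_1,X_2$ be such corners of independent Haar-random projectors of corank two in $\mathbb C^{2a+2}$, and put $\tilde X=X_1^{1/2}X_2X_1^{1/2}$. Let $\Lambda$ and $\tilde\Lambda$ be the diagonal matrices of eigenvalues of

$$\frac{a+1}a\cdot\frac Xd\qquad\text{and}\qquad\Big(\frac{a+1}a\Big)^2\frac{\tilde X}d .$$

Both have trace at most $2$. From now on a tilde marks objects of the second ensemble. The *spread* of a matrix is its largest eigenvalue minus its smallest.

**Lemma 4.** *With probability at least $0.99$, the spread of $\Lambda/\operatorname{tr}\Lambda$ is at least $0.99/(a+1)$, the spread of $\tilde\Lambda/\operatorname{tr}\tilde\Lambda$ is at most $0.65/(a+1)$, and all eigenvalues of both are at least $1/(2d)$.*

*Proof.* Put $\theta=d/(a+1)\le1/10$. We have $X=I-\xi\xi^\dagger$, where $\|\xi\|^2$ is Beta distributed with mean $\theta$ and variance at most $\theta^2/d$.

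Likewise $X_i=I-Y_i$, where $Y_i\succeq0$ and $Y_1+Y_2=\sum_{p=1}^4\xi_p\xi_p^\dagger$. Each $\|\xi_p\|^2$ has mean $\theta/2$ and variance at most $\theta^2/d$. For $p\ne q$, conditioning on one of the underlying unit vectors gives $\mathbb E|\langle\xi_p,\xi_q\rangle|^2\le\theta/(4a+2)\le\theta^2/d$.

Apply Chebyshev's inequality to $\|\xi\|^2$ and to the entries of the Gram matrix of the $\xi_p$. For large $d$, with probability at least $0.99$, we get $|\|\xi\|^2-\theta|\le0.01\theta$ and $\|Y_1+Y_2\|\le0.51\theta$. The positive matrix $I-\tilde X=Y_1+X_1^{1/2}Y_2X_1^{1/2}$ then has norm at most

$$\|Y_1+Y_2\|+2\|Y_1\|\|Y_2\|\le0.6\,\theta .$$

The claims follow from $\operatorname{tr}X\le d$ and $0.94d\le\operatorname{tr}\tilde X\le d$. ∎

**Their moments.** Let $\mathcal A_n$ be the span of the permutation operators on $(\mathbb C^d)^{\otimes n}$. Write $\overline{\operatorname{tr}}$ for the normalized trace and $\overline{\operatorname{tr}}_j$ for the normalized partial trace over factor $j$. The Jucys–Murphy elements are $J_j=\sum_{i<j}(i\ j)$. For a Young diagram $\nu$ with $n$ boxes, $\dim\nu$ is the dimension of the corresponding representation of $S_n$, and $c\in\nu$ runs over the contents (column minus row) of its boxes. We use three standard facts.

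- **(F1)** The $J_j$ commute, their eigenvalues exceed $-d$, and $J_{n+1}$ commutes with $\mathcal A_n$. A symmetric function of $J_1,\dots,J_n$ is central in $\mathcal A_n$, and acts on the $\nu$-isotypic component by its value at the contents of $\nu$ [22].
- **(F2)** The representation $\nu$ of $U(D)$ has dimension $\frac{\dim\nu}{n!}\prod_{c\in\nu}(D+c)$ [23].
- **(F3)** If $\nu'$ ranges over the diagrams obtained from $\nu$ by adding a box, of content $c'$, then Kerov's formula [24], written as a product over boxes, reads

$$\sum_{\nu'}\frac{\dim\nu'}{(n+1)\dim\nu}\,\frac1{z-c'}=\frac1z\prod_{c\in\nu}\frac{(z-c)^2}{(z-c)^2-1}.$$

By Schur–Weyl duality and (F2), a Haar-random projector $\Pi$ of corank $q$ in $\mathbb C^D$ satisfies $\mathbb E\,\Pi^{\otimes n}=\prod_j(D-q+J_j)/(D+J_j)$. Restricting to the corner gives, for $A\in\mathcal A_n$,

$$\mathbb E\operatorname{tr}(\Lambda^{\otimes n}A)=\overline{\operatorname{tr}}(w_nA),\qquad w_n=\prod_{j\le n}h(J_j),\qquad h(c)=\frac{1+c/a}{1+c/(a+1)}.\tag{4}$$

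Since $A$ commutes with $(X_1^{1/2})^{\otimes n}$, the same formula holds for $\tilde\Lambda$ with $\tilde h(c)=h(c/2)^2$.

On $[-d,\infty)$, both $h$ and $\tilde h$ take values in $[1/2,2]$, have first derivative $O(a^{-2})$, and have second derivative $O(a^{-3})$. Put $\varphi=\log(\tilde h/h)$. As a second difference, $\varphi(c)$ equals $-\frac{c^2}4(\log h)''(c_*)$ for some $c_*$ between $0$ and $c$. Moreover $-(\log h)''(c)=\Theta((a+c)^{-3})$, and concavity of $\log h$ makes $\varphi$ increasing for $c\ge0$. Hence

$$\Omega\big(\min\{c^2,a^2\}/a^3\big)\le\varphi(c)\le O(c^2/a^3),\qquad0\le\tilde h(c)-h(c)\le O(c^2/a^3).\tag{5}$$

We also need a fourth moment. By (F1) and (F2), $\overline{\operatorname{tr}}_{n+1}J_{n+1}^4$ is central in $\mathcal A_n$, with value $\sum_{\nu'}\frac{\dim\nu'}{(n+1)\dim\nu}(1+c'/d)\,c'^4$ on $\nu$. Write $p_q=\sum_{c\in\nu}c^q$. Expanding (F3) in powers of $1/z$ shows that this value is

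$$3p_2+\binom{n+1}2+\frac{4p_3+2(n+1)p_1}d.\tag{6}$$

**Adding and removing a copy.** Let $\mathcal H_n$ be the Hilbert space of functions $Y(\Lambda)$ whose values are operators on $(\mathbb C^d)^{\otimes n}$, with $\|Y\|^2=\mathbb E\operatorname{tr}Y^\dagger Y$. The map $V_nY=Y\otimes\sqrt\Lambda$ adds a copy of the purified state, and $\|V_n\|\le\sqrt2$.

**Lemma 5.** *There are contractions $\gamma_n:\tilde{\mathcal H}_n\to\mathcal H_n$ that commute with left and right multiplication by permutations, with $\gamma_01=1$ and $\gamma_n=0$ for $n\ge1/\delta$, such that*

$$\|\gamma_{n+1}\tilde V_n-V_n\gamma_n\|=O(\delta),\qquad\|V_n^\dagger\gamma_{n+1}-\gamma_n\tilde V_n^\dagger\|=O(\delta).\tag{7}$$

*Proof.* For $A\in\mathcal A_n$ put $\iota_nA=A\,(\sqrt\Lambda)^{\otimes n}$. By (4), $\|\iota_nA\|^2=\overline{\operatorname{tr}}(w_nA^\dagger A)$. Also $V_n\iota_nA=\iota_{n+1}(A\otimes I)$.

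Define $g_n\tilde\iota_nA=\iota_nA$, and let $g_n$ vanish on the orthogonal complement of the range of $\tilde\iota_n$. This map commutes with permutations. It is a contraction because $0\prec w_n\preceq\tilde w_n$. We take $\gamma_n=\max\{0,1-n\delta\}\,g_n$. The scalar factor contributes $O(\delta)$ to (7), so it suffices to prove (7) for the maps $g_n$ with $n<1/\delta$.

For $A\in\mathcal A_{n+1}$, pairing with the vectors $\iota_nB$ shows that

$$V_n^\dagger\iota_{n+1}A=\iota_nEA+\mathcal LA,\qquad EA=\overline{\operatorname{tr}}_{n+1}\big(h(J_{n+1})A\big),$$

where the remainder $\mathcal LA$ is orthogonal to the range of $\iota_n$.

*Step 1: the remainder is small.* Write $x=J_{n+1}$ and $y=J_{n+2}$, and let $s$ be the transposition of factors $n+1$ and $n+2$. Then

$$\|V_n^\dagger\iota_{n+1}A\|^2=\mathbb E\operatorname{tr}(\Lambda^{\otimes(n+2)}A^\dagger sAs)=\overline{\operatorname{tr}}\big(A^\dagger w_{n+1}\,h(y)s\,As\big),$$

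$$\|\iota_nEA\|^2=\overline{\operatorname{tr}}\big(A^\dagger w_{n+1}\,s\,h(x)\,As\big).$$

The relation $ys=sx+1$ implies $f(y)s=sf(x)+f[x,y]$, where brackets denote divided differences. This holds for polynomials by induction, and for smooth $f$ by Hermite interpolation on the spectra. Subtracting the two displays gives

$$\|\mathcal LA\|^2=\overline{\operatorname{tr}}\big(w_{n+1}A^\dagger\,h[x,y]\,As\big).$$

Expand $h[x,y]=\sum_b\Pi_b\,h[b,y]$ in the spectral projectors $\Pi_b$ of $x$. Commute $h[b,y]$ past $A$, apply the same identity to $f=h[b,\cdot]$, and use $\overline{\operatorname{tr}}_{n+2}s=I/d$. The result is

$$\|\mathcal LA\|^2=\sum_b\overline{\operatorname{tr}}\Big(w_{n+1}A^\dagger\Pi_bA\,\Big(\frac{h[b,x]}d+h[b,x,y]\Big)\Big).$$

The operators $w_{n+1}A^\dagger\Pi_bA$ are positive, and their normalized traces sum to $\|\iota_{n+1}A\|^2$. The last factor has norm $O(a^{-2}d^{-1}+a^{-3})=O(\delta^2)$. Thus

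$$\|\mathcal LA\|\le O(\delta)\,\|\iota_{n+1}A\|,\tag{8}$$

and the same holds in the second ensemble.

*Step 2: $E$ and $\tilde E$ are close.* For $B\in\mathcal A_n$, Cauchy–Schwarz and (5) give

$$\begin{aligned}|\langle\iota_nB,\iota_n(E-\tilde E)A\rangle|^2&=\big|\overline{\operatorname{tr}}\big(w_nB^\dagger(h-\tilde h)(x)A\big)\big|^2\\&\le O(a^{-6})\,\big\|w_n\tilde w_n^{-1}\,\overline{\operatorname{tr}}_{n+1}x^4\big\|\;\|\iota_nB\|^2\,\|\tilde\iota_{n+1}A\|^2 .\end{aligned}$$

On the component $\nu$, the factor $w_n\tilde w_n^{-1}$ equals $e^{-\Phi}$, where $\Phi=\sum_{c\in\nu}\varphi(c)\ge0$. The first row of $\nu$ contains every content from $0$ up to the largest one, so (5) forces $|c|=O(a(1+\Phi))$ for all $c\in\nu$. Using (5) again,

$$p_2=O\big(a^3(1+\Phi)^3\big),\qquad|p_3|=O\big(a^4(1+\Phi)^4\big).$$

We also have $|p_1|\le\sqrt{np_2}$ and $n<a\sqrt d\le a^{3/2}$. So (6) is $O(a^4d^{-1}(1+\Phi)^4)$. Since $e^{-\Phi}(1+\Phi)^4$ is bounded,

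$$\|\iota_n(E-\tilde E)A\|\le O(\delta)\,\|\tilde\iota_{n+1}A\|.\tag{9}$$

*Step 3: the two bounds.* The operator $g_{n+1}\tilde V_n-V_ng_n$ vanishes on the range of $\tilde\iota_n$. If $Y$ is orthogonal to that range, then $g_nY=0$ and $\langle\tilde\iota_{n+1}A,\tilde V_nY\rangle=\langle\tilde{\mathcal L}A,Y\rangle$. By (8), $\|g_{n+1}\tilde V_nY\|\le O(\delta)\|Y\|$.

The operator $V_n^\dagger g_{n+1}-g_n\tilde V_n^\dagger$ vanishes on the orthogonal complement of the range of $\tilde\iota_{n+1}$. It maps $\tilde\iota_{n+1}A$ to $\mathcal LA+\iota_n(E-\tilde E)A$, which (8) and (9) bound. ∎

The case $n=0$, $A=I$ of (8) gives $\mathbb E(\operatorname{tr}\Lambda-1)^2=O(\delta^2)$ in both ensembles. It remains to turn the spectra into real data and the maps $\gamma_n$ into an adversary.

**Result 2 (Lower bound).** *Let $0<\epsilon\le\tau\le1/8$ and $2\le\rho\le1/\tau$. Let $N_f$ be arbitrary, and let $M,L$ be sufficiently large in terms of $\epsilon$. Suppose an algorithm reports the energies at least $\tau$ to error $\epsilon$, with probability at least $2/3$, for every real $Q$ with $R_\tau\le\rho$ and every $U_Q$ as in Assumption 1. Then it makes $\Omega(\sqrt\rho/\epsilon)$ queries in the worst case. This holds even if controlled queries are allowed and neither states nor multiplicities are required.*

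*Proof.* We use data that are constant in time, so all energy lies at frequency zero. We also leave the row $m=0$ empty, so that $|Q\rangle\perp|0\rangle$. As the oracle we take the reflection $U_Q=I-vv^\dagger$ with $v=|0\rangle-|Q\rangle$.

If $\rho$ is below an absolute constant, compare two inputs with the same singular vectors and with energies $(\frac12,\frac12)$ and $(\frac12+3\epsilon,\frac12-3\epsilon)$. The algorithm distinguishes them. Their oracles differ by $O(\epsilon)$ in norm, so it makes $\Omega(1/\epsilon)$ queries.

Otherwise set $d=\lfloor\rho/400\rfloor$ and $a+1=\lfloor1/(20\epsilon)\rfloor\ge10d$.

*The inputs.* Let $G,G'$ be independent $N\times d$ matrices of standard real Gaussians, and put $\Psi=G\sqrt\Lambda\,G'^{\mathsf T}/N$. Set $Q_{mlt}=\Psi_{ml}/(\|\Psi\|_F\sqrt{N_f})$ for $1\le m,l\le N$, with all other entries zero. Then $R_\tau\le d$. The second ensemble is defined in the same way from $\tilde\Lambda$.

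As $N\to\infty$, the matrices $G^{\mathsf T}G/N$ and $G'^{\mathsf T}G'/N$ tend to $I$ in every moment. The $d$ energies therefore tend in probability to the eigenvalues of $\Lambda/\operatorname{tr}\Lambda$, and for large $N$

$$\mathbb E(\|\Psi\|_F-1)^2\le\mathbb E(\|\Psi\|_F^2-1)^2=O(\delta^2).\tag{10}$$

On the event of Lemma 4, all $d$ limiting energies exceed $100\tau$, and the two spreads differ by at least $0.34/(a+1)>6\epsilon$. A correct output determines the spread to within $2\epsilon$. For large $N$, the algorithm thus identifies each ensemble with probability at least $0.6$.

*The adversary.* Let $\mathcal F$ be the space of square-integrable functions of $(\Lambda,G,G')$. The Hermite expansion [25] identifies it with

$$\bigoplus_{n,n'}L^2(\Lambda)\otimes\operatorname{Sym}^n(\mathbb C^N\otimes\mathbb C^d)\otimes\operatorname{Sym}^{n'}(\mathbb C^N\otimes\mathbb C^d).$$

Multiplication by $G_{mi}$ becomes a sum $\mathsf c_{mi}^\dagger+\mathsf c_{mi}$ of bosonic creation and annihilation operators, and likewise for $G'$. The sector $(n,n)$ is the $S_n\times S_n$-invariant part of $(\mathbb C^N)^{\otimes2n}\otimes\mathcal H_n$.

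Let $\Gamma:\tilde{\mathcal F}\to\mathcal F$ act as $I\otimes\gamma_n$ on the sector $(n,n)$, and as zero when $n\ne n'$. Then $\|\Gamma\|\le1$ and $\Gamma1=1$. Regarding $\Psi$ as a multiplication operator from $\mathcal F$ to $\mathbb C^{N^2}\otimes\mathcal F$, we claim that for large $N$

$$\|\Gamma\tilde\Psi-\Psi\Gamma\|=O(\delta),\qquad\|\Gamma^\dagger\Psi-\tilde\Psi\Gamma^\dagger\|=O(\delta).\tag{11}$$

Only sectors of degree at most $1/\delta+1$ contribute. In degree $n$, the operator $N^{-1/2}\sum_m|m\rangle\mathsf c_{mi}$ has norm at most $\sqrt{n/N}$, and $N^{-1/2}\sum_m|m\rangle\mathsf c_{mi}^\dagger$ has norm at most $\sqrt{1+n/N}$. All terms of $\Psi$ containing an annihilation operator therefore contribute $o(1)$ as $N\to\infty$.

The remaining term raises both degrees by one, so it contributes to (11) only on the sectors $(n,n)$. There it equals $K_n(I\otimes V_n)$. The map $K_n$ appends the unit vector $N^{-1}\sum_{m,l}|m,l\rangle\otimes|m\rangle|l\rangle$, whose last two factors are the new $\mathbb C^N$ factors, and then applies $(n+1)\operatorname{Sym}\otimes\operatorname{Sym}$.

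On vectors symmetric in the first $n$ factors, $(n+1)\operatorname{Sym}$ is the identity plus $n$ transpositions. The expectation of each transposition in the appended vector is $1/N$ times a unitary. Hence $K_n$ has norm at most $1+n/N$ on such vectors. It also commutes with $\gamma_{n+1}$ and $\gamma_{n+1}^\dagger$. So (11) follows from the first bound in (7) and the adjoint of the second.

*Progress per query.* Defer all measurements. Let $F_q$ and $\tilde F_q$ be the algorithm's state after $q$ queries, viewed as functions of the input, and put $\omega_q=\langle F_q,\Gamma\tilde F_q\rangle$. Then $\omega_0=1$, and input-independent gates do not change $\omega_q$. Writing $U=U_Q$, we have

$$\omega_{q+1}-\omega_q=\langle UF_q,(\Gamma\tilde U-U\Gamma)\tilde F_q\rangle,\qquad\Gamma\tilde U-U\Gamma=v(v^\dagger\Gamma-\Gamma\tilde v^\dagger)+(v\Gamma-\Gamma\tilde v)\tilde v^\dagger .$$

A control qubit only inserts a projector into this expression.

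The change is thus a sum of two matrix elements of the bracketed operators, taken between functions of pointwise norm at most $\sqrt2$. The constant part $|0\rangle$ of $v$ commutes with $\Gamma$. By Cauchy–Schwarz, (10), and these pointwise bounds, replacing $\Psi/\|\Psi\|_F$ by $\Psi$ in both ensembles changes each matrix element by $O(\delta)$. Now (11) gives $|\omega_{q+1}-\omega_q|=O(\delta)$.

Finally, let $p,\tilde p\ge0.6$ be the probabilities of identifying the two ensembles correctly. Since $\Gamma$ commutes with the final measurement, the last value of $|\omega_q|$ is at most

$$\sqrt{p(1-\tilde p)}+\sqrt{(1-p)\tilde p}\le2\sqrt{0.24}<0.98 .$$

The number of queries is therefore $\Omega(1/\delta)=\Omega(\sqrt\rho/\epsilon)$. ∎

## 3 Conclusion

| | Cost | Access model | Output |
|---|---|---|---|
| SPOD [2] | $\tilde O(N_fML^2)$ time, for $L\le M$ | Classical | Full spectrum |
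| qSPOD [3] | $\tilde O(1/(\epsilon\tau))$ queries | $U_Q,U_Q^\dagger$ | Top spectrum, energies certified |
| pSPOD (Result 1) | $\tilde O(\sqrt{R_\tau}/\epsilon)$ queries | $U_Q,U_Q^\dagger$ | Top spectrum with multiplicities, energies and states certified |
| Lower bound (Result 2) | $\Omega(\sqrt{R_\tau}/\epsilon)$ queries | $U_Q,U_Q^\dagger$, also controlled | Top energies only |

Table 1: Costs at threshold $\tau$ and precision $\epsilon\le\tau$. The last row is a worst-case bound for $\tau\le1/8$, an effective-rank bound between $2$ and $1/\tau$, and large $M,L$.

The cost of energy estimation can be shared among the modes. Up to logarithms, different frequencies add no queries, and modes of the same frequency add only the square root of their effective number. As a result, pSPOD lists all dominant modes within the $\tilde O(1/(\epsilon\sqrt\tau))$ queries that plain amplitude amplification spends on one of them.

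The saving is in calls to $U_Q$, so it matters most when preparing the data dominates the cost. The algorithm stores $\tilde O(1/\tau)$ spatial registers, and we do not claim that it uses fewer non-query gates than qSPOD. It remains open to reduce that gate count, to remove the logarithmic gap between Results 1 and 2, and to decide whether the lower bound persists when $M$ or $L$ is as small as $R_\tau$.
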